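\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}

\title{A Helly-type theorem for upper semicontinuous selections and equilibria of fuzzy abstract economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a correspondence from a metric space to a separable Banach space $E$, with nonempty convex values of dimension at most $m$, and let $N=\min\{m+1,\dim E\}$. We prove that $T$ has an upper semicontinuous selection with compact convex values if and only if it has one on every compact set whose $N$-th derived set has at most one point. The number $N$ is optimal. Without a bound on the dimension, even selections on all countable sets do not suffice. We deduce a characterization of the e-USCS-property and an equilibrium theorem.
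\end{abstract}

\section{Introduction}

Since the work of Debreu [4], equilibria of abstract economies have been obtained from fixed points of upper semicontinuous correspondences with compact convex values. When the data are discontinuous, one often assumes that they \emph{contain} such a correspondence. Hypotheses of this kind appear in Barelli and Meneghel [1], in the continuous inclusion property of He and Yannelis [9] and, in a related form, in Infante and Scopelliti [11]. For economies described by the fuzzy sets of Zadeh [17], Patriche [14] used an approximate version, the e-USCS-property (see also [10]). It requires an irreflexive upper semicontinuous selection of every enlargement $T+V$ of the correspondence $T$.

This raises a question. \emph{How can one tell from $T$ itself that the required selections exist, and on how small a part of the domain can their failure always be seen?} Michael [13] showed that lower semicontinuity is sufficient when the values are closed in a complete metric space and the domain is paracompact. For \emph{continuous} selections of convex valued correspondences there are exact criteria. Deutsch and Kenderov [5] found one for approximate selections, and Brown [3] found one for exact selections in finite dimensions. Brown's method computes the largest lower semicontinuous subcorrespondence. There is in general no largest upper semicontinuous selection with compact values, and we know of no earlier criterion for such selections.

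We answer the question for arbitrary convex values of dimension at most $m$ in a separable Banach space $E$. The values need not be closed or bounded, and no continuity or measurability is assumed. With $N=\min\{m+1,\dim E\}$, a selection exists as soon as it exists on the countable compact sets which are no more complicated than the ordinal space $\omega^N+1$. This is also equivalent to an explicit intersection condition on $N+1$ values of $T$. The closest result in form is the theorem of Fefferman and Shvartsman [7], by which Lipschitz selections are decided on sets of $2^N$ points, with the same $N$. Our proof is of a different nature. Its main step constructs a metrizable space over the domain on which Brown's method applies.

Section 2 collects the notation and two lemmas on lower semicontinuity. In Section 3 we prove the selection theorem, show that it is sharp and apply it to the e-USCS-property. Section 4 deals with fuzzy equilibria.

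\section{Preliminaries and notation}

We write $2^A$, $\cl A$, $\co A$ and $\aff A$ for the power set, the closure, the convex hull and the affine hull of $A$. The dimension of a convex set is that of its affine hull. Open balls are denoted by $B(x,r)$, and $\dist(v,\emptyset)=\infty$. For a nonempty compact convex subset $C$ of a Banach space $E$ and $\varepsilon>0$, we use the closed convex set
\[
C^\varepsilon=\{v\in E:\dist(v,C)\le\varepsilon\}.
\]
For $T:X\to2^E$, $K\subset X$ and $Q\subset E$, we put $T(K)=\bigcup_{x\in K}T(x)$ and $(T\cap Q)(x)=T(x)\cap Q$. The graph of $T$ is $\Gr T$, and $\overline T$ is the correspondence whose graph is $\cl\Gr T$.

\begin{definition}
A correspondence $S:X\to 2^E$ is \emph{upper semicontinuous} if $\{x:S(x)\subset G\}$ is open for every open $G\subset E$. It is \emph{lower semicontinuous} if $\{x:S(x)\cap G\neq\emptyset\}$ is open for every open $G\subset E$. An \emph{usco selection of $T$ on $K\subset X$} is an upper semicontinuous correspondence $S$ on the subspace $K$, with nonempty compact values $S(x)\subset T(x)$.
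\end{definition}

If $T$ has finite-dimensional convex values and $S$ is an usco selection of $T$, then so is $\co S$. Indeed, $\co S(x)$ is compact, and $S(x')\subset(\co S(x))^\varepsilon$ implies $\co S(x')\subset(\co S(x))^\varepsilon$.

Let $K^{(\alpha)}$ be the $\alpha$-th Cantor--Bendixson derived set of a compact metric space $K$. Thus $K^{(0)}=K$, and each successor step removes the isolated points. If $K$ is countable, it has a base of clopen sets, and every $x\in K$ has a \emph{rank}, the ordinal $\alpha$ with $x\in K^{(\alpha)}\setminus K^{(\alpha+1)}$. In some neighborhood of $x$, all other points have smaller rank. If such a $K$ is covered by clopen sets on each of which $T$ has an usco selection, then $T$ has one on $K$: take a finite subcover and make it disjoint.

We use Helly's theorem: finitely many convex sets in a $d$-dimensional affine space have a common point if every $d+1$ or fewer of them do. We also need the following result.

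\begin{lemma}[Michael {[12, Theorem $3.1'''$]}]
Let $Y$ be a metric space and $E$ a separable Banach space. Every lower semicontinuous $F:Y\to2^E$ with nonempty finite-dimensional convex values, closed or not, has a continuous single-valued selection.
\end{lemma}

Following Brown [3], the \emph{derived correspondences} of $F:Y\to2^E$ are $F_0=F$ and $F_{k+1}(y)=F(y)\cap L_k(y)$. Here $L_k(y)$ is the set of those $v\in E$ such that, for every open $G\ni v$, we have $F_k(y')\cap G\ne\emptyset$ for all $y'$ in some neighborhood of $y$. The sets $L_k(y)$ are closed. Both $L_k(y)$ and $F_k(y)$ decrease with $k$, and they are convex if $F$ has convex values. If $F_{k+1}=F_k$, then $F_k$ is lower semicontinuous.

The next lemma is a variant of the stabilization theorem of [3], in which only the values have bounded dimension. We prove it by the dimension count used for Glaeser refinements [8], [2].

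\begin{lemma}
Let $Y$ be a metric space, $E$ a Banach space, and let $F:Y\to2^E$ have convex values of dimension at most $m$. If all $F_k$ have nonempty values, then $F_{2m+2}$ is lower semicontinuous.
\end{lemma}

\begin{proof}
We show by induction on $j=0,\dots,m+1$ that
\begin{equation}\label{stab}
\dim F_{2j}(y)>m-j\quad\Longrightarrow\quad F_l(y)=F_{2j}(y)\ \text{ for all }l\ge2j.
\end{equation}
The case $j=0$ is vacuous, and the case $j=m+1$ gives the lemma. Assume \eqref{stab} for some $j\le m$. Put $k=2j$ and $d=m-j$, and let $\dim F_{k+2}(y)\ge d$. If $\dim F_k(y)>d$, then \eqref{stab} already gives the conclusion, so suppose that $\dim F_{k+2}(y)=d$.

Let $v$ lie in the relative interior of $F_{k+2}(y)$. It is the barycenter of affinely independent points $v_0,\dots,v_d\in F_{k+2}(y)$. Choose $c>0$ such that $\|\sum t_iv_i\|\ge c\sum|t_i|$ whenever $\sum t_i=0$. Put $\eta=c/(4d+4)$ and $G=B(v,\eta)$. If $\|w_i-v_i\|<\eta$ for all $i$, then $\|\sum t_iw_i\|\ge\frac c2\sum|t_i|$ whenever $\sum t_i=0$. Hence the $w_i$ are affinely independent. Moreover,
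\begin{equation}\label{simplex}
G\cap\aff\{w_0,\dots,w_d\}\subset\co\{w_0,\dots,w_d\}.
\end{equation}
Indeed, if $\sum(\frac1{d+1}+t_i)w_i\in G$ with $\sum t_i=0$, then $\|\sum t_iw_i\|<2\eta$, so $\sum|t_i|<\frac1{d+1}$.

Since $v_i\in L_{k+1}(y)$, there is an open $U\ni y$ such that $F_{k+1}(y')$ contains such points $w_i$ for every $y'\in U$. If $\dim F_k(y')>d$, then $F_{k+1}(y')=F_k(y')$ by \eqref{stab}. Otherwise $F_k(y')\subset\aff\{w_0,\dots,w_d\}$, and \eqref{simplex} gives $F_k(y')\cap G\subset F_{k+1}(y')$. Thus $F_k\cap G=F_{k+1}\cap G$ on $U$. As $U$ and $G$ are open, it follows that $L_k\cap G=L_{k+1}\cap G$ on $U$ and, by iteration, that $F_l\cap G=F_k\cap G$ on $U$ for all $l\ge k$.

Consequently $v\in L_l(y)$ for all $l$. The closed set $L_l(y)$ therefore contains the relative interior of $F_{k+2}(y)$, and so all of $F_{k+2}(y)$. This gives $F_{k+2}(y)\subset F_{l+1}(y)$ for all $l$, which is \eqref{stab} for $j+1$.
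\end{proof}

\section{Correspondences with upper semicontinuous selections}

\subsection{The selection theorem}

Let $X$ be a metric space, $E$ a separable Banach space and $T:X\to2^E$ a correspondence with nonempty convex values. Denote by $\mathcal C(x)$ the family of nonempty compact convex subsets of $T(x)$.

\begin{definition}
Let $k\geq0$ be an integer. A \emph{$k$-test set} is a nonempty compact set $K\subset X$ such that $K^{(k)}$ has at most one point.
\end{definition}

Test sets are countable. The $0$-test sets are the singletons, a convergent sequence together with its limit is a $1$-test set, and a copy of $\omega^k+1$ is a $k$-test set.

\begin{definition}
The correspondence $T$ has the \emph{$k$-intersection property} if
\begin{multline*}
\forall x_0\in X\ \exists C_0\ \forall\varepsilon_0\ \exists U_0\quad
\forall x_1\in U_0\ \exists C_1\ \forall\varepsilon_1\ \exists U_1\quad\cdots\\
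\cdots\quad\forall x_k\in U_{k-1}\ \exists C_k\ \forall\varepsilon_k:\qquad
C_0^{\varepsilon_0}\cap\dots\cap C_k^{\varepsilon_k}\neq\emptyset,
\end{multline*}
where $C_j\in\mathcal C(x_j)$, $\varepsilon_j>0$ and $U_j$ is an open neighborhood of $x_j$.
\end{definition}

If $T$ has compact values, one may always take $C_j=T(x_j)$.

\begin{example}
Suppose that, at each point, $T$ is either lower semicontinuous or upper semicontinuous with a compact value. Then $T$ has the $k$-intersection property for every $k$. To see this, start from $U_{-1}=X$ and $G_{-1}=E$, and choose decreasing open sets $U_j$ and $G_j$ with
\[
\emptyset\ne T(x)\cap G_j\subset C_0^{\varepsilon_0}\cap\dots\cap C_j^{\varepsilon_j}\qquad\text{for all }x\in U_j.
\]
At a point $x_j$ of the first kind, take $C_j=\{v\}$ with $v\in T(x_j)\cap G_{j-1}$, and $G_j=G_{j-1}\cap B(v,\varepsilon_j)$. At a point of the second kind, take $C_j=T(x_j)$ and $G_j=G_{j-1}$. In both cases the semicontinuity at $x_j$ provides $U_j$.
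\end{example}

Our main result is the following.

\begin{theorem}
Let $X$ be a metric space, $E$ a separable Banach space and $T:X\to2^E$ a correspondence with nonempty convex values of dimension at most $m$. Put $N=\min\{m+1,\dim E\}$. The following conditions are equivalent:

1) $T$ has an usco selection with convex values on $X$;

2) $T$ has an usco selection on every $N$-test set;

3) $T$ has the $N$-intersection property.
\end{theorem}

No compatibility or uniformity is required of the selections in 2).

\subsection{Proof of the selection theorem}

We keep the assumptions of Theorem 1. For a closed convex set $Q\subset E$, define closed sets $Z_k(Q)\subset X$ as follows. Put $Z_0(\emptyset)=X$ and $Z_0(Q)=\emptyset$ for $Q\neq\emptyset$, and let
\[
Z_{k+1}(Q)=\cl\{x\in X:\ \forall C\in\mathcal C(x)\ \exists\varepsilon>0\ \text{ with }x\in Z_k(Q\cap C^\varepsilon)\}.
\]
By induction, $Z_k(\emptyset)=X$ and
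\begin{equation}\label{mono}
Q'\subset Q\quad\Longrightarrow\quad Z_k(Q)\subset Z_k(Q').
\end{equation}
Unfolding the definition shows that condition 3) says exactly that $Z_{N+1}(E)=\emptyset$.

The first lemma turns a failure of 3) into a test set.

\begin{lemma}
If $x\in Z_{k+1}(Q)$, then every open neighborhood $O$ of $x$ contains a $k$-test set on which $T\cap Q$ has no usco selection.
\end{lemma}

\begin{proof}
We use induction on $k$. Choose $z\in O$ such that, for every $C\in\mathcal C(z)$, there is $\varepsilon>0$ with $z\in Z_k(Q\cap C^\varepsilon)$. If $k=0$, the singletons $C$ show that $T(z)\cap Q=\emptyset$, so $\{z\}$ is the required set.

Let $k\ge1$, and fix a countable dense subset $D$ of $T(z)$. Let $\mathcal H$ be the countable family of those sets $H=(\co P)^\delta$, with $P\subset D$ finite and nonempty and $\delta>0$ rational, for which $z\in Z_k(Q\cap H)$.

Every $C\in\mathcal C(z)$ lies in the interior of a member of $\mathcal H$. Indeed, take $\varepsilon$ as above, a positive rational $\delta<\varepsilon/2$, and a finite $P\subset D$ at Hausdorff distance less than $\delta$ from $C$. Then $H=(\co P)^\delta$ contains $C$ in its interior and is contained in $C^\varepsilon$. By \eqref{mono}, $H\in\mathcal H$.

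List $\mathcal H$ as $H_1,H_2,\dots$, with each member occurring infinitely often. By the induction hypothesis, there are $(k-1)$-test sets $K_n\subset O\cap B(z,1/n)$ such that $T\cap Q\cap H_n$ has no usco selection on $K_n$. The set $K=\{z\}\cup\bigcup_nK_n$ is compact. Each point other than $z$ has a neighborhood meeting only finitely many $K_n$, and $K_n^{(k)}=\emptyset$. Since taking derived sets commutes with finite unions, $K^{(k)}\subset\{z\}$.

Suppose that $S$ is an usco selection of $T\cap Q$ on $K$. Then $\co S(z)\in\mathcal C(z)$, so $S(z)$ lies in the interior of some $H\in\mathcal H$. Hence $S(K_n)\subset H$ for all large $n$. A large $n$ with $H_n=H$ contradicts the choice of $K_n$.
\end{proof}

Next, Helly's theorem takes us to countable compact sets of arbitrary rank.

\begin{lemma}
If $Z_{N+1}(E)=\emptyset$, then $T$ has an usco selection on every countable compact set $K\subset X$.
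\end{lemma}

\begin{proof}
For a list $(Q_1,\dots,Q_r)$ of closed convex sets, $r\ge0$, put $Q_J=\bigcap_{j\in J}Q_j$, with $Q_\emptyset=E$, and $Q=Q_{\{1,\dots,r\}}$. Call the list \emph{admissible at $x$} if
\[
x\notin Z_{N+1-|J|}(Q_J)\qquad\text{for all }J\subset\{1,\dots,r\}\text{ with }|J|\le N+1.
\]
A given list is admissible on an open set of points. The empty list is admissible everywhere.

\emph{Step 1. If the list is admissible at $x$, there is $C\in\mathcal C(x)$ such that $(Q_1,\dots,Q_r,C^\varepsilon)$ is admissible at $x$ for every $\varepsilon>0$, and $C\cap Q\ne\emptyset$.}

For each $J$ with $|J|\le N$, the definition of $Z_{N+1-|J|}$ gives $C_J\in\mathcal C(x)$ such that $x\notin Z_{N-|J|}(Q_J\cap C_J^\varepsilon)$ for all $\varepsilon>0$. Let $C\in\mathcal C(x)$ be the convex hull of these finitely many sets. The first assertion follows from \eqref{mono}.

Since $Z_k(\emptyset)=X$, we have $Q_J\ne\emptyset$ for $|J|\le N+1$, and $Q_J\cap C^\varepsilon\ne\emptyset$ for $|J|\le N$ and all $\varepsilon>0$. As $C$ is compact and $Q_J$ is closed, $Q_J\cap C\neq\emptyset$ for $|J|\le N$. If $N=\dim E$, apply Helly's theorem in $E$ to $C,Q_1,\dots,Q_r$. If $N=m+1$, apply it in $\aff C$ to the sets $C\cap Q_j$. In both cases $C\cap Q\neq\emptyset$.

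\emph{Step 2. If a list is admissible at $x\in K$, then $T\cap Q$ has an usco selection on a clopen neighborhood of $x$ in $K$.}

We use transfinite induction on the rank of $x$, for all lists at once. Take $C$ from Step 1. Choose a base $V_1\supset V_2\supset\cdots$ of clopen neighborhoods of $x$ in $K$ such that the points of $V_1\setminus\{x\}$ have smaller rank than $x$, and $(Q_1,\dots,Q_r,C^{1/n})$ is admissible at every point of $V_n$.

By the induction hypothesis, $T\cap Q\cap C^{1/n}$ has an usco selection on a clopen neighborhood of each point of the compact set $V_n\setminus V_{n+1}$. It therefore has one, $S_n$, on $V_n\setminus V_{n+1}$. Define $S=S_n$ on $V_n\setminus V_{n+1}$, and $S(x)=C\cap Q$. Only upper semicontinuity at $x$ needs checking. If $x_j\to x$ and $v_j\in S(x_j)$, then $v_j\in Q$ and $\dist(v_j,C)\to0$. Hence a subsequence of $(v_j)$ converges to a point of $C\cap Q$, as required.

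Applying Step 2 to the empty list at every point of $K$ proves the lemma.
\end{proof}

It remains to pass from countable compact sets to $X$. A \emph{lift} of $X$ is a closed set $Y\subset X\times M$, with $M$ compact metrizable, whose projection $\pi:Y\to X$ is onto. Then $Y$ is metrizable, and $\pi$ is a closed map with compact fibers. Obtaining compact valued selections from continuous selections over such a map is a classical device (see [15]). Here the lift has to be adapted to $T$. We denote by $T^Y_k$ the derived correspondences of $T\circ\pi:Y\to2^E$, and by $L^Y_k$ the associated closed sets.

\begin{lemma}
If $T$ has an usco selection on every countable compact subset of $X$, then there is a lift $Y$ such that $T^Y_k(y)\ne\emptyset$ for all $y\in Y$ and all $k\geq0$.
\end{lemma}

\begin{proof}
For an open set $G\subset E$, let $\Omega(G)$ be the set of those $x\in X$ every neighborhood of which contains a nonempty countable compact set on which $T\cap G$ has no usco selection. The set $\Omega(G)$ is closed, $\Omega(\emptyset)=X$, and by hypothesis $\Omega(E)=\emptyset$. For a lift $Y$, put
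\[
\Lambda^Y(k,G)=\{y\in Y:T^Y_k(y)\cap G=\emptyset\}.
\]
Fix a countable base $\mathcal G$ of $E$ containing $\emptyset$ and $E$. A \emph{requirement} is a finite list $\sigma=((k_1,G_1),\dots,(k_r,G_r))$ with integers $k_j\ge0$ and $G_j\in\mathcal G$. We say that $Y$ \emph{satisfies} $\sigma$ if
\[
\pi\Big(\bigcap_{j=1}^r\cl\Lambda^Y(k_j,G_j)\Big)\subset\Omega(G_1\cup\dots\cup G_r).
\]
Every lift satisfies the empty requirement. We shall find a lift which satisfies all requirements. Those with the single entry $(k,E)$ then give $\Lambda^Y(k,E)=\emptyset$, which is the assertion.

\emph{Step 1. Choice of the lift.} Say that a lift $Y'$ \emph{lies over} $Y$ if there is a continuous map $\rho:Y'\to Y$ commuting with the projections to $X$. Induction on $k$ gives $T_k^Y(\rho(y'))\subset T_k^{Y'}(y')$. Hence
\begin{equation}\label{over}
\rho\big(\Lambda^{Y'}(k,G)\big)\subset\Lambda^Y(k,G),
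\end{equation}
and $Y'$ satisfies every requirement that $Y$ satisfies. Given countably many lifts $Y_n\subset X\times M_n$, the set
\[
\Big\{(x,(\mu_n)_n)\in X\times\prod_nM_n:\ (x,\mu_n)\in Y_n\text{ for all }n\Big\}
\]
is a lift lying over all of them. There are only countably many requirements. We may therefore fix a lift $Y\subset X\times M$ which satisfies every requirement that is satisfied by some lift.

Give a requirement the ordinal weight $\cdots+\omega^2n_2+\omega n_1+n_0$, where $n_k$ is the number of its entries with first component $k$. The weight decreases if an entry is deleted. It also decreases if an entry with first component $k\ge1$ is replaced by finitely many entries with first component $k-1$.

Suppose that $Y$ fails some requirement, and let $\sigma=((k_j,G_j))_{j=1}^r$ be one of least weight. Then $r\ge1$. Put $\Lambda_j=\Lambda^Y(k_j,G_j)$ and $G=\bigcup_jG_j$.

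\emph{Step 2. For each $j$,}
\begin{equation}\label{top}
\pi\Big(\Lambda_j\cap\bigcap_{l\ne j}\cl\Lambda_l\Big)\subset\Omega(G).
\end{equation}
Let $y$ belong to this intersection. Put $x=\pi(y)$ and $G'=\bigcup_{l\ne j}G_l$. If $k_j=0$, put $D_n=\emptyset$ for all $n$. If $k_j\ge1$, let $D_1,D_2,\dots$ list, with repetitions allowed, the sets $D\in\mathcal G$ for which $y\in\cl\Lambda^Y(k_j-1,D)$. The empty set is one of them, and they cover $E\setminus L^Y_{k_j-1}(y)$. In both cases, $y\in\Lambda_j$ implies
\begin{equation}\label{cover}
T(x)\cap G_j\subset\bigcup_nD_n.
\end{equation}

Modify $\sigma$ by deleting its $j$-th entry if $k_j=0$, and by replacing that entry with $(k_j-1,D_1),\dots,(k_j-1,D_n)$ otherwise. The new requirement has smaller weight, so $Y$ satisfies it. Therefore $x\in\Omega(G'_n)$ for every $n$, where $G'_n=G'\cup D_1\cup\dots\cup D_n$.

Let $O$ be a neighborhood of $x$. Choose countable compact sets $K_n\subset O\cap B(x,1/n)$ such that $T\cap G'_n$ has no usco selection on $K_n$. Then $K=\{x\}\cup\bigcup_nK_n$ is a countable compact subset of $O$. Suppose that $S$ is an usco selection of $T\cap G$ on $K$. By \eqref{cover}, the increasing open sets $G'_n$ cover the compact set $S(x)$, so $S(x)\subset G'_p$ for some $p$. For large $n\geq p$ we obtain $S(K_n)\subset G'_p\subset G'_n$, contrary to the choice of $K_n$. Thus $x\in\Omega(G)$.

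\emph{Step 3. A lift satisfying $\sigma$.} Put $d_j(y)=\min\{1,\dist(y,\Lambda_j)\}$ and
\[
R_j=\{y\in Y:d_j(y)\ge d_l(y)\text{ for all }l\}.
\]
These closed sets cover $Y$. If $y\in R_j\cap\Lambda_j$, then $d_l(y)=0$ for all $l$, so $\pi(y)\in\Omega(G)$ by \eqref{top}.

The set $Y'=\bigcup_j(R_j\times\{j\})\subset X\times M\times\{1,\dots,r\}$ is a lift lying over $Y$. By \eqref{over}, each point of $\Lambda^{Y'}(k_j,G_j)$ in $R_j\times\{j\}$ comes from $R_j\cap\Lambda_j$, and so projects into $\Omega(G)$. Since $R_j\times\{j\}$ is open in $Y'$ and $\Omega(G)$ is closed, the same holds for each point of $\cl\Lambda^{Y'}(k_j,G_j)$ in $R_j\times\{j\}$. Every point of $Y'$ lies in some $R_j\times\{j\}$, so $Y'$ satisfies $\sigma$. By the choice made in Step 1, $Y$ satisfies $\sigma$ too. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Condition 1) implies 2) by restriction. Lemma 3, with $k=N$ and $Q=E$, shows that 2) implies 3).

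Assume 3). Lemmas 4 and 5 give a lift $Y$ on which all derived correspondences of $T\circ\pi$ have nonempty values. By Lemma 2, $T^Y_{2m+2}$ is lower semicontinuous. By Lemma 1, there is a continuous $f:Y\to E$ with $f(y)\in T(\pi(y))$ for all $y$.

The set $S(x)=f(\pi^{-1}(x))$ is a nonempty compact subset of $T(x)$. For open $G\subset E$, the set
\[
\{x:S(x)\subset G\}=X\setminus\pi\big(f^{-1}(E\setminus G)\big)
\]
is open, because $\pi$ is closed. Thus $\co S$ is the selection required in 1).
\end{proof}

\begin{remark}
If $T$ is semialgebraic over $\mathbb Q$ and has compact values, then 3) is a first-order sentence about the real field: take $C_j=T(x_j)$ and balls for the $U_j$. By Tarski's theorem, the existence of an usco selection is then decidable.
\end{remark}

\subsection{Sharpness}

The number $N$ cannot be lowered, for any $m$ and any $E\neq\{0\}$.

\begin{example}
Let $X\subset E$ be an $N$-dimensional simplex with vertices $v_0,\dots,v_N$. Let $i(x)$ be the first index at which the barycentric coordinate of $x$ is positive, and put
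\[
T(x)=\co\{v_i:i\ne i(x)\}.
\]
The values have dimension $N-1\le m$, and $x\notin T(x)$. By Kakutani's theorem, $T$ has no usco selection on $X$.

However, $T$ has one on every compact $K$ with $K^{(N)}=\emptyset$, and in particular on every $(N-1)$-test set. We show by induction on $k$ that, if $K^{(k)}=\emptyset$ and $J\subset\{0,\dots,N\}$ has at least $k+1$ elements, then $T\cap\{v_i:i\in J\}$ has an usco selection on $K$.

For $k=0$ the set $K$ is empty. Let $k\ge1$ and $x\in K$. Since $K^{(k-1)}$ is finite, $x$ has a clopen neighborhood $V$ in $K$ with $V\cap K^{(k-1)}\subset\{x\}$. The set $V\setminus\{x\}$ is a disjoint union of compact open sets whose $(k-1)$-th derived sets are empty. On each of them use the induction hypothesis with $J'=J\setminus\{i(x)\}$, and put $S(x)=\{v_i:i\in J'\}$. This is an usco selection on $V$, and such sets $V$ cover $K$.
\end{example}

Without a bound on the dimension, no family of countable sets can replace the test sets.

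\begin{theorem}
There is a correspondence $T:[0,1]\to2^{\ell_2}$, whose values are finite-dimensional simplices in a fixed compact set, which has an usco selection on every countable subset of $[0,1]$ but has none on $[0,1]$.
\end{theorem}

\begin{proof}
Let $u_0,u_1,\dots$ be an orthonormal basis. Put $e_j=2^{-j}u_j$, $\lambda_j(v)=2^j\langle v,u_j\rangle$ and
\[
\Sigma_k=\co\{e_0,\dots,e_k\},\qquad\Sigma_k^0=\co\{0,e_0,\dots,e_k\}.
\]
These simplices lie in the closed convex hull of the compact set $D=\{0,e_0,e_1,\dots\}$, and this hull is compact.

The points of the Cantor set are $b_M=\sum_{i\in M}2\cdot3^{-i}$, where $M\subset\{1,2,\dots\}$. Its gaps are the intervals $J_F=(b_F-3^{-\max F},b_F)$, where $F$ is finite and nonempty. Their endpoints correspond to finite or cofinite sets $M$. Define
\[
T(x)=\begin{cases}
\Sigma_{|F|}&\text{if }x\in J_F,\\
\Sigma^0_{|F|}&\text{if $x$ is an endpoint of }J_F,\\
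\Sigma^0_0&\text{if }x=b_\emptyset=0,\\
\{0\}&\text{otherwise.}
\end{cases}
\]

\emph{There is no selection on $[0,1]$.} Suppose that $S$ is an usco selection. We choose integers $n_1<n_2<\cdots$ with $n_{k+1}\ge n_k+2$, and open sets $U_0\supset U_1\supset\cdots$. With $F_0=\emptyset$ and $F_k=\{n_1,\dots,n_k\}$, we require that
\[
b_{F_k}\in U_k\qquad\text{and}\qquad\lambda_{k+1}<2^{-k-2}\ \text{ on }S(U_k).
\]
The set $U_k$ exists because $\lambda_{k+1}$ vanishes on $T(b_{F_k})=\Sigma^0_k$. Then $b_{F_{k+1}}\in U_k$ if $n_{k+1}$ is large enough.

For $k\geq1$, take $x_k\in J_{F_k}\cap U_k$ and $v_k\in S(x_k)\subset\Sigma_k$. We have $\lambda_j(v_k)<2^{-j-1}$ for $1\le j\le k$, so $\lambda_0(v_k)>1/2$. On the other hand, $x_k\to b_M$, where $M=\{n_1,n_2,\dots\}$ is neither finite nor cofinite. Thus $S(b_M)=\{0\}$ and $v_k\to0$, a contradiction.

\emph{There is a selection on each countable set $K$.} Let $M_1,M_2,\dots$ be a sequence of infinite sets which includes every infinite $M$ with $b_M\in K$. Call a finite set \emph{marked} if it consists of the first $k$ elements of $M_r$, for some $r\le k$. There are finitely many marked sets of each size. For finite $F$, let $j(F)$ be the largest size of a marked initial segment of $F$, with $j(F)=0$ if there is none.

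Put $s=e_{j(F)}$ on $J_F$ and $s=0$ on the Cantor set. The correspondence $\overline s$ has a closed graph and nonempty values in $D$, so it is upper semicontinuous with compact values. We show that $\overline s(x)\subset T(x)$ for $x\in K$. Let $x_n\to x$ and $s(x_n)\to v$. After passing to a subsequence, one of three cases occurs.

If all $x_n$ lie in the Cantor set, so does $x$, and $v=0\in T(x)$. If all $x_n$ lie in one gap $J_F$, then $x\in\cl J_F$ and $v=e_{j(F)}\in\Sigma_{|F|}\subset T(x)$.

In the remaining case, the $x_n$ lie in pairwise distinct gaps $J_{F_n}$. Then $x=b_M$ for some $M$ and, for each $p$, we have $F_n\cap[1,p]=M\cap[1,p]$ for large $n$. If $M$ is infinite, it is some $M_r$. Hence $j(F_n)\to\infty$ and $v=0\in T(x)$. If $M$ is finite, fix $k>|M|$. The $k$-th element of $F_n$, when it exists, tends to infinity with $n$. So, for large $n$, the set $F_n$ has no marked initial segment of size $k$, and $j(F_n)\neq k$. It follows that $v\in\{0,e_0,\dots,e_{|M|}\}\subset T(x)$.
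\end{proof}

\begin{remark}
Replace each $T(x)$ above by its set of vertices, and identify $e_j$ with the real number $2^{-j}$. The same proof gives a real correspondence with finite values which has usco selections on all countable sets, but not on $[0,1]$. So convexity is also needed for usco selections to be decided on countable sets.
\end{remark}

\subsection{The e-USCS-property}

We recall the definition from [14], where the selections are understood to have nonempty values.

\begin{definition}
Let $X$ be a nonempty convex set in a topological vector space, $Y$ a topological space and $K\subset X\times Y$. A correspondence $T:X\times Y\to2^X$ has the \emph{e-USCS-property on $K$} if every absolutely convex neighborhood $V$ of $0$ admits an upper semicontinuous $S^V:X\times Y\to2^X$, with nonempty convex values, which satisfies $S^V(x,y)\subset T(x,y)+V$ and $x\notin\cl S^V(x,y)$ on $K$.
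\end{definition}

Under the irreflexivity condition used in [14, Theorems 2 and 3], Theorem 1 characterizes this property in finite dimensions.

\begin{theorem}
Let $X\subset\mathbb R^n$ be nonempty, compact and convex, $Y$ a metric space and $W\subset X\times Y$ a nonempty open set. Let $T:X\times Y\to2^X$ have nonempty convex values on $W$, with $x\notin\overline T(x,y)$ for all $(x,y)\in W$. The following conditions are equivalent:

1) $T$ has the e-USCS-property on $W$;

2) $T$ has the e-USCS-property on every $n$-test set contained in $W$;

3) for every $\varepsilon>0$,
\[
\forall z_0\in W\ \exists U_0\ \forall z_1\in U_0\ \exists U_1\ \cdots\ \forall z_n\in U_{n-1}:\quad\bigcap_{j=0}^n(\cl T(z_j))^\varepsilon\ne\emptyset,
\]
where $U_j\subset W$ is an open neighborhood of $z_j$.
\end{theorem}

\begin{proof}
Use the Euclidean norm, and put $T_\varepsilon(z)=(\cl T(z))^\varepsilon$ for $z\in W$. We apply Theorem 1 on $W$ with $m=N=n$. Note that the closure of an upper semicontinuous correspondence into the compact metric space $X$ is upper semicontinuous.

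Clearly 1) implies 2). Assume 2). With $V=B(0,\varepsilon/2)$, the correspondences $\cl S^V$ give usco selections of $T_{\varepsilon/2}$ on all $n$-test sets. By Theorem 1, $T_{\varepsilon/2}$ has the $n$-intersection property. Taking every $\varepsilon_j=\varepsilon/2$ yields 3).

Assume 3). Each $T_\varepsilon$ has the $n$-intersection property, and hence an usco selection on $W$. The nearest point projection onto $X$ is nonexpansive and fixes $\cl T(z)$. Composing with it, we obtain an usco selection of $T_\varepsilon\cap X$.

For $z=(x,y)\in W$, let $\delta(z)$ be the distance from $(z,x)$ to $\Gr T$ in the sum metric. The function $\delta$ is continuous, and $0<\delta(z)\le\dist(x,T(z))$. Given $V$, choose $\varepsilon$ with $B(0,\varepsilon)\subset V$, and put
\[
r(z)=\tfrac12\min\{\varepsilon,\delta(z)\},\qquad R(z)=T_{r(z)}(z)\cap X.
\]
Then $x\notin R(z)$ and $R(z)\subset T(z)+V$. On a test set, $r$ has a positive minimum $r_0$, so $R$ contains $T_{r_0}\cap X$ and has an usco selection there. By Theorem 1, $R$ has an usco selection $S^V$ with convex values on $W$. Put $S^V=X$ outside $W$. Since $W$ is open, $S^V$ is upper semicontinuous, and 1) holds.
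\end{proof}

The weaker condition $x\notin\cl T(x,y)$ is not enough in Theorem 3. The next example, in which $Y$ is a point, also shows that approximate selections cannot replace exact ones in Theorem 1.

\begin{example}
Let $X=[-1,1]^2$ with the maximum norm, and $p=(1,0)$. Put $T(0)=\{p\}$. For $x\ne0$, let $T(x)$ be the segment from $0$ to $(1,-\|x\|)$ if $x_2\ge0$, and from $0$ to $(1,\|x\|)$ if $x_2<0$. Then $x\notin T(x)$ for every $x$. By Kakutani's theorem, $T$ has neither an usco selection nor the e-USCS-property on $X$.

For $0<\varepsilon<1$, the continuous map $f(x)=\max\{0,1-\|x\|/\varepsilon\}\,p$ satisfies $\dist(f(x),T(x))\le\varepsilon$. For $w\in X$, the map $g_w=(1-\varepsilon)f+\varepsilon w$ sends $X$ into $X$ and satisfies $\dist(g_w(x),T(x))\le3\varepsilon$. A given point is fixed by $g_w$ for at most one $w$. Hence $T$ has the e-USCS-property on every countable subset of $X$.
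\end{example}

\section{Fuzzy equilibria of fuzzy abstract economies}

\subsection{The model}

We use the fuzzy version [14] of Yuan's model [16]. Each agent $i\in I$ has an action set $X_i$, and $X=\prod_{i\in I}X_i$. The constraints $A_i,B_i$ and the preference $P_i$ assign to each $x\in X$ fuzzy sets $A_{i_x},B_{i_x},P_{i_x}:X_i\to[0,1]$. Their thresholds are functions $a_i,b_i,p_i:X\to(0,1]$. These data form a \emph{fuzzy abstract economy} $\Gamma=(X_i,A_i,B_i,P_i,a_i,b_i,p_i)_{i\in I}$. We put
\[
A_i'(x)=\{v\in X_i:A_{i_x}(v)\ge a_i(x)\},
\]
and define $B_i'$ and $P_i'$ in the same way from $b_i$ and $p_i$. Finally, let $H_i(x)=A_i'(x)\cap P_i'(x)$ and $W_i=\{x\in X:H_i(x)\ne\emptyset\}$.

\begin{definition}
A point $x^*\in X$ is a \emph{fuzzy equilibrium} of $\Gamma$ if $x_i^*\in\overline{B_i'}(x^*)$ and $H_i(x^*)=\emptyset$ for all $i\in I$.
\end{definition}

\subsection{Existence of equilibria}

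Once selections are available, the fixed point argument is the usual one (compare [9], [14]). The contribution of Theorem 1 is that the continuity hypothesis need only be imposed on test sets.

\begin{theorem}
Let $\Gamma$ be a fuzzy abstract economy with at most countably many agents. Assume that, for each $i\in I$:

1) $X_i$ is a nonempty compact convex subset of a separable Banach space $E_i$;

2) there is an integer $m_i$ such that each $B_i'(x)$ is a nonempty convex set of dimension at most $m_i$ which contains $H_i(x)$;

3) $x_i\notin\co H_i(x)$ for every $x\in X$;

4) with $N_i=\min\{m_i+1,\dim E_i\}$, the correspondence
\[
T_i(x)=\begin{cases}\co H_i(x)&\text{if }x\in W_i,\\ B_i'(x)&\text{if }x\notin W_i\end{cases}
\]
has an usco selection on every $N_i$-test set or, equivalently, has the $N_i$-intersection property.

Then $\Gamma$ has a fuzzy equilibrium $x^*$ with $x_i^*\in B_i'(x^*)$ for all $i\in I$.
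\end{theorem}

\begin{proof}
The space $X$ is compact, convex and metrizable. By 2), each $T_i$ has nonempty convex values of dimension at most $m_i$. By 4) and Theorem 1, it has an usco selection $S_i$ with convex values on $X$.

The correspondence $\prod_iS_i:X\to2^X$ has a closed graph and nonempty convex values. By Fan's theorem [6], such a correspondence on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point $x^*$. Thus $x_i^*\in T_i(x^*)$ for every $i$. Condition 3) excludes $x^*\in W_i$. Hence $H_i(x^*)=\emptyset$ and $x_i^*\in B_i'(x^*)$.
\end{proof}

\begin{remark}
Consider one agent with $A'=B'=X$ and $P'=T$, taking indicator functions as membership functions. With $T$ from Example 2 in $E=\mathbb R^N$, conditions 1)--3) hold and there is no equilibrium. So $N_i$ cannot in general be replaced by $N_i-1$. With $T$ from Example 3, we see that 4) cannot be replaced by the e-USCS-property on all countable sets.
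\end{remark}

\end{document}
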